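# How Many Votes Replace Communication? Near-Tight Tradeoffs for Hard-Attention Agents on Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning agents can exchange messages, or they can work alone and vote. Rizvi-Martel et al. (2025) separated these strategies for unique hard attention Transformers. Computing $N$-bit Parity exactly by majority vote, with chains of thought of length $O(\log N)$, takes $2^{N^{\Omega(1)}}$ agents. They conjectured that lower bounds persist when errors are allowed.

We prove such bounds and nearly match them. Fix the number of layers and the number of heads (at least three), and allow each agent its own parameters. Suppose each agent generates $T$ tokens and the vote may err on a $2^{-\lambda}\le 1/4$ fraction of inputs, where $T$ and $\lambda$ are at most a small constant times $N$. Then the optimal number $w$ of voters for Parity satisfies
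$$\log w=\tilde\Theta\big(\min\{\sqrt{\lambda N},\ \lambda N/T\}\big).$$
Our bounds on $\log w$ differ by a single logarithmic factor for every fixed number of layers. At error $1/4$ and $T\ge\sqrt N$, voting therefore needs $2^{\tilde\Theta(N/T)}$ agents, whereas about $N/T$ communicating agents suffice at depth $O(T)$. The lower bound also covers arbitrarily weighted votes and, below a constant error threshold, state tracking over every nontrivial finite group.

## 1 Introduction

Inference-time computation can be spent on a longer chain of thought (CoT), on agents that communicate, or on independent agents whose answers are combined by a vote (Wang et al., 2022). Voting is the easiest to deploy, so it is useful to know what it costs relative to the other two.

For unique hard attention Transformers computing Parity, the first two options are well understood. One agent needs $\Theta(N)$ tokens (Amiri et al., 2025). A team of $w$ communicating agents needs only depth $O(N/w+\log w)$ (Rizvi-Martel et al., 2025). For voting, the latter paper proves in its Appendix H that $2^{\Omega(N^c)}$ agents are necessary, for a small $c>0$ depending on the architecture. That result assumes zero error and logarithmic chains, and it comes with no matching construction. Its authors conjecture an extension to votes that are merely accurate. This leads to our question:

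*How many voters are needed, as a function of both the length of their chains and the error allowed?*

We make three contributions.

- We prove a lower bound for chain lengths up to a constant fraction of $N$ and errors from constant to exponentially small. It applies to arbitrarily weighted votes on the answer, for any nontrivial finite group (Proposition 4.1).
- For Parity, we construct unweighted majority votes that match this bound up to one logarithmic factor in the exponent (Proposition 4.2).
- We prove a switching lemma for an entire chain of thought (Proposition 4.4). It is independent of width, precision and CoT vocabulary.

Three regimes emerge (Table 1). At constant error, chains shorter than $\sqrt N$ are almost useless, since one-token agents achieve the same exponent up to logarithms. Beyond $\sqrt N$, the exponent falls roughly in inverse proportion to the chain length. At zero error this benefit disappears.

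| Regime | Error | Chain length | $\log$ of the optimal number of voters |
|---|---|---|---|
| Short chains | $1/4$ | $1\le T\le\sqrt N$ | $\tilde\Theta(\sqrt N)$ |
| Long chains | $1/4$ | $\sqrt N\le T\le cN$ | $\tilde\Theta(N/T)$ |
| Exact | $0$ | $1\le T\le cN$ | $\Theta(N)$ |

*Table 1: Results for Parity with fixed numbers of layers and heads (at least three). The constant $c>0$ depends on these numbers. Here $\tilde\Theta(y)$ hides powers of $\log y$.*

## 2 Model of Transformers

We use causal unique hard attention Transformers (UHAT) with $L$ layers and $H$ heads per layer. As in Rizvi-Martel et al. (2025), $L$ and $H$ are constants, while the width and parameters may depend on $N$. Our lower bounds use only four properties.

1. The layer-0 activation at a position is a function of that position and its token.
2. Each head at position $i$ selects the rightmost $j\le i$ maximizing a score. The score is a function of the previous-layer activations at $i$ and $j$.
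3. The new activation at $i$ is a function of its previous activation and the $H$ selected activations.
4. The next token, or the decision to stop, is a function of the last position and its top-layer activation.

These functions may be arbitrary. Our constructions use the ordinary architecture, with additive positional embeddings, bilinear scores and ReLU MLPs.

## 3 Formalization of Voting Systems

State tracking over a finite group $G$ maps $x\in G^N$ to the product $x_1\cdots x_N$. Parity is the case $G=\mathbb Z_2$.

**Definition 3.1 (Agent).** An *$(L,H,T)$-agent* is a UHAT with at most $L$ layers and $H$ heads per layer that reads the whole input and generates between $1$ and $T$ tokens. These tokens form its *transcript*, and the last one is its *answer*.

**Definition 3.2 (Voting system).** A voting system consists of $w$ agents, possibly with different parameters.

- A *majority system* outputs the most frequent answer.
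- A *scored system* has arbitrary real-valued functions $\sigma_1,\dots,\sigma_w$. It outputs the $g\in G$ maximizing $\sum_j\sigma_j(\text{transcript}_j,g)$.

Ties are broken by a fixed order. The *error* is the probability of a wrong output on a uniformly random input.

Majority systems are those considered by Rizvi-Martel et al. Each can be replaced by a scored system with no larger error, by counting only the answers that lie in $G$.

### 3.1 Connection to Applied Works

Scored systems include votes weighted by self-reported confidence. They also include best-of-$w$ selection by a reward model that reads only the transcript: rank all pairs of an agent and a transcript by reward, and give the pair of rank $i$ weight $2^i$.

Our lower bound covers sampled decoding too, as used in self-consistency. Some setting of the random seeds has at most the average error, and with the seeds fixed, property 4 holds.

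## 4 Results

### 4.1 General Results: Three Regimes for Voting

Logarithms are in base two. Given $N$, $T$ and a target error $\varepsilon=2^{-\lambda}$, define
$$R=\min\Big\{\frac NT,\sqrt{\frac N\lambda}\Big\},\qquad M=\frac{N}{(\log R)^{L-1}},\qquad K=\min\Big\{\sqrt{\lambda M},\ \frac{\lambda M}{T}\Big\}.$$
One can read $M$ as the effective input length after $L-1$ layers of preprocessing. The condition $R\ge R_0$ below says that $T\le N/R_0$ and $\lambda\le N/R_0^2$.

**Proposition 4.1 (Lower bound).** Fix $L$, $H$ and a nontrivial finite group $G$, and let $r$ be the least prime dividing $|G|$. There are $c,R_0>0$ with the following property. If $\varepsilon\le 1/(2r)$ and $R\ge R_0$, every scored system of $(L,H,T)$-agents that tracks $G$ with error at most $\varepsilon$ has
$$\log w\ge cK.$$

**Proposition 4.2 (Upper bound).** Fix $L$. There are $C,R_0>0$ with the following property. If $\varepsilon\le1/4$ and $R\ge R_0$, some majority system of $(L,3,T)$-agents with a constant-size vocabulary computes Parity with error at most $\varepsilon$ and has
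$$\log w\le CK\log R.$$

The proofs are in Appendices A.4 and A.5.

**Corollary 4.3.** Fix $L\ge1$ and $H\ge3$. For Parity, Table 1 holds for both majority and scored systems. Moreover, at error $1/4$, polynomially many voters require
$$T=\Omega\Big(\frac{N}{\log N\,(\log\log N)^{L-1}}\Big),$$
and $N$ voters suffice for some
$$T=O\Big(\frac{N}{\log N\,(\log\log N)^{L-2}}\Big).$$

*Proof.* The first two rows of the table are the case $\lambda=2$. For the third, apply Proposition 4.1 with $\lambda=N/R_0^2$ and $T\le N/R_0$, so that $R=R_0$ and $K=\Theta(N)$. The end of Appendix A.5 gives an exact system with $2\cdot3^N$ agents.

For polynomially many voters, we may assume $T\le N/R_0$. Since $K\ge R/(\log R)^{L-1}$, Proposition 4.1 gives $R=O(\log N(\log\log N)^{L-1})$. For large $N$ this forces $R=N/T$, which gives the lower bound on $T$. For the upper bound, apply Proposition 4.2 with $N/T$ a small constant times $\log N(\log\log N)^{L-2}$. ∎

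### 4.2 Chains of Thought under Random Restrictions

A *$p$-restriction* $\rho$ leaves each input symbol *live* with probability $p$, independently, and otherwise fixes it to a uniform value. We write $\mathrm{DT}(f)$ for the least depth of a decision tree computing $f$.

**Proposition 4.4 (Switching lemma for transcripts).** For all $r\ge2$, $L$ and $H$, there is a constant $C_1$ with the following property. Let $f$ be the transcript of an $(L,H,T)$-agent on $\mathbb Z_r^N$. Let $a,s,t$ be positive integers with $s,t,T\le a$ and $N\le2^sa$. If $\rho$ is a $p$-restriction with
$$p=\frac{t}{C_1\,a\,s^{L-1}},$$
then $\Pr[\mathrm{DT}(f|_\rho)\ge t]\le2^{-t}$.

*Sketch of proof (full proof in Appendix A.3).* When the activations below a head have shallow decision trees, the head is a decision list with short terms. We simplify all input positions one layer at a time, spending $a$ shared queries per layer. The shared queries and the generated tokens together amount to $O(a)$ adaptively chosen lists. A last restriction collapses all of these to one tree. ∎

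To obtain Proposition 4.1, take $t$ slightly above $\log w$. Then all voters typically collapse at once, and the total scores become polynomials of degree $t$ in about $pN$ variables. Such polynomials err on a $2^{-O(1+t^2/(pN))}$ fraction of inputs. Choosing $a\approx\max\{T,\sqrt{\lambda M}\}$ yields $t=\Omega(K)$.

### 4.3 A Matching Voting System

*Sketch of proof of Proposition 4.2 (full proof in Appendix A.5).* Divide the input into $n$ groups. Except with probability $2^{-\lambda}$, the number of odd groups lies in a fixed interval of length $d=O(\sqrt{\lambda n})$. On that interval, Parity is an integer polynomial of degree $d$ in the group parities. Each agent evaluates one monomial, and the vote adds the monomials.

Larger groups lower the degree but force each agent to read more bits. The budget $T$ determines how large the groups can be. The first $L-1$ layers let an agent read the parity of $\Theta((\log R)^{L-1})$ bits per token. ∎

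> **Tradeoffs for Parity.** Fix $L$ and $H\ge3$, and let $\sqrt N\le T\le cN$.
> 1. Communication attains zero error at depth $O(T)$ with $\lceil N/T\rceil$ agents (Rizvi-Martel et al., 2025).
> 2. Voting at depth $T$ and error $1/4$ takes $2^{\tilde\Theta(N/T)}$ agents.
> 3. Voting at depth $T$ and zero error takes $2^{\Theta(N)}$ agents.

### 4.4 Voting on an Intermediate Quantity

The lower bound needs the vote to be on the final answer. The next example shows why. It adapts the nearest-neighbor representation of symmetric functions (Hajnal et al., 2022).

**Proposition 4.5.** There are $O(N^3)$ one-layer, one-token agents, over a vocabulary of polynomial size, whose most frequent answer on every $x\in\{0,1\}^N$ is the number $|x|$ of ones.

*Proof.* For each $u\in\{0,\dots,N\}$, take $N^2-u^2+2$ agents that always answer $u$. For each $u$ and each position $i$, take $2u$ agents that answer $u$ if $x_i=1$, and otherwise give a token used by no other agent. Then $u$ receives $N^2+2+|x|^2-(u-|x|)^2$ votes. The unique winner is $u=|x|$. ∎

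Reducing the winner modulo two gives Parity exactly. Thus moving this one operation from before the vote to after it lowers the number of agents from $2^{\Theta(N)}$ to a polynomial.

## 5 Discussion and Conclusion

For Parity with hard attention, the cost of voting is governed by the single quantity $K$, up to a factor $O(\log R)$ in the exponent.

**Relationship to Earlier Transformer Bounds.** The closest result is the voting bound of Rizvi-Martel et al. (2025). It turns each agent into a circuit by enumerating transcripts, which becomes too costly for long chains. Mirtaheri et al. (2025) separate long chains from voting on graph connectivity, either under a complexity assumption or in a vertex-query abstraction. Amiri et al. (2025) construct a restriction that makes one agent's output constant. We need a tail bound over random restrictions in order to handle exponentially many agents together.

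Baliga and Kim (2026) prove exponentially strong average-case bounds for hard attention with chains of small linear length, using polynomial approximations of small linear degree. The zero-error row of Table 1 for unweighted votes is within reach of their method. Our main contribution is the nearly matching dependence on $T$ and $\varepsilon$ across the remaining range.

**Relation to Circuit Complexity.** Our tools adapt classical ones. The encoding in Lemma A.1 follows Razborov (1995). Lemma A.3 is a decision-list version of the multi-switching lemmas of Impagliazzo et al. (2012) and Håstad (2014). Lemma A.4 extends an argument of Aspnes et al. (1994) from two candidates to $r$. Approximating Parity on the middle Hamming weights is also their idea. Lemma A.5 uses the standard small-depth circuits for Parity (see Håstad, 1986).

For very short chains, the inclusion of UHAT in $\mathsf{AC}^0$ (Hao et al., 2022) makes known correlation and Fourier bounds applicable (Håstad, 2014; Tal, 2017). This route loses powers of $\log N$ that depend on the translation into circuits. Working with attention directly lets us treat long chains and any vocabulary, and locate the power of the logarithm to within one.

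**Implications for Protocol Design.** In this model, a polynomial number of votes on Parity shortens the necessary chain by only about a factor $\log N$. Proposition 4.5 shows that the choice of what to vote on can matter far more than the number of votes.

**Limitations and Future Work.** We have not closed the factor $\log R$. Our upper bound is for Parity only, and nonabelian groups may need many more voters at constant error. The construction uses hand-set agents with different parameters and polynomial width, so it says nothing about what training finds. The lower bound does not cover general softmax attention, repeated rounds of voting, or a verifier that reads the input. We report no experiments.

## Appendix A: Proofs

### A.1 Notation

Variables take values in $\mathbb Z_r$. A *term* is a partial assignment. A *list of width $D$* is a finite sequence of terms, each on at most $D$ variables, such that every input satisfies some term. Its *value* on an input is the index of the first satisfied term.

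The *leading term* under a partial assignment is the first term consistent with it. The *canonical tree* of a list repeats the following step. It finds the leading term under the current assignment. If all variables of that term are assigned, the value is determined and the tree stops. Otherwise it queries the unassigned variables of the term in increasing order.

A $p$-restriction followed by an independent $p'$-restriction of the live variables is a $pp'$-restriction.

### A.2 Decision Lists under Random Restrictions

In this subsection, $\rho$ is a $p$-restriction with $p\le1/2$.

A *probe* is a deterministic procedure that maintains a set $U$ of *touched* variables, initially empty. In each step it names a list of width $D$ and an assignment $\pi$ to $U$. It is then told two things:

- the index of the leading term under $\rho\cup\pi$;
- which variables of that term lie outside $\mathrm{dom}(\rho)\cup U$.

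Those variables are added to $U$. The probe's choices depend only on what it has been told.

**Lemma A.1.** A fixed probe with at most $m$ steps touches at least $t$ variables with probability at most $(2erpDm/t)^t$.

*Proof.* Suppose this happens for $\rho$. Take the first $t$ touched variables, ordered by step and then by index. Extend $\rho$ to $\rho^*$ by giving each of them the value required by the term in which it was touched. Let $J\subseteq[m]\times[D]$ record the step of each variable and its place in that term. Thus $|J|=t$.

We claim that $(\rho^*,J)$ determines $\rho$. Suppose we have reconstructed the run before some step, with fewer than $t$ variables touched. Then we know $U$, $\pi$ and the next list. Let $\varphi$ be $\rho^*$ with its values on $U$ replaced by $\pi$.

Every term before the true leading term conflicts with $\rho\cup\pi$, and hence with $\varphi$. The true leading term is consistent with $\varphi$, because each of its newly touched variables is either unset or set as the term requires. So we recover it as the leading term under $\varphi$. The set $J$ then identifies its newly touched variables, up to the $t$-th overall. Continuing in this way, we find all $t$ variables and recover $\rho$.

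Finally, $\Pr[\rho]=(rp/(1-p))^t\Pr[\rho^*]\le(2rp)^t\Pr[\rho^*]$. There are at most $\binom{mD}{t}\le(emD/t)^t$ choices of $J$. Summing over $(\rho^*,J)$ proves the bound. ∎

**Lemma A.2 (Adaptive lists).** Suppose $f$ is computed by evaluating at most $m$ lists of width $D$, each chosen from the values of the earlier ones. Then
$$\Pr[\mathrm{DT}(f|_\rho)\ge t]\le\big(2er^2pD(m+t)/t\big)^t.$$

*Proof.* Compute $f|_\rho$ by running the canonical trees in succession, retaining all earlier answers. If $\mathrm{DT}(f|_\rho)\ge t$, some path makes at least $t$ queries.

Each of the $r^t$ choices of the first $t$ answers defines a probe, which follows this computation with those answers. Every step touches a variable or finishes a list. So one of these probes touches $t$ variables within $m+t$ steps. Apply Lemma A.1 and a union bound. ∎

**Lemma A.3 (Many lists).** Let $1\le s\le a$ be integers, and take $S\le H2^sa$ lists of width $D$. Except with probability at most
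$$\big((8eH)^2\cdot2er^3pD\big)^a,$$
there is a decision tree of depth at most $a$ on the live variables such that, at each leaf, every list has decision-tree depth less than $s$.

*Proof.* Build a tree in *episodes*. At the current node, take the first list whose decision-tree depth under the current assignment is at least $s$. If there is none, make the node a leaf. Otherwise choose a path with at least $s$ queries in that list's canonical tree. Cut the path at the end of the step containing its $s$-th query, and call the answers on it *trial values*. Query all variables on this path, and recurse for every choice of their *true values*.

Decision-tree depth cannot increase under restriction. Hence the indices of the chosen lists are nondecreasing along each branch.

Suppose some branch has at least $a$ queries. Its first $a$ variables occur within $k=\lceil a/s\rceil$ episodes. Record a nondecreasing sequence of $k$ list indices, padded if necessary, and the trial and true values of those $a$ variables.

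These data define a probe. It assigns true values to variables from earlier episodes and trial values to those from the current one. It ends an episode once that episode has touched at least $s$ variables. On $\rho$, every step touches a variable, so the probe touches $a$ variables within $a$ steps.

Since $a/s\le k\le2a/s$, the number of index sequences is
$$\binom{S+k-1}{k}\le\big(e(S/k+1)\big)^k\le(2eH4^s)^{2a/s}\le(8eH)^{2a}.$$
There are $r^{2a}$ choices of values. Apply Lemma A.1 with $m=t=a$ and a union bound. ∎

### A.3 Proof of the Switching Lemma (Proposition 4.4)

We may assume that the agent has exactly $L$ layers and $H$ heads. For an input position $i$, let $Y_i^\ell$ be the tuple of its activations at layers $0,\dots,\ell$. Put $D_0=1$, and $D_\ell=Hs$ for $\ell\ge1$.

For a large constant $C=C(r,L,H)$, apply $L$ independent restrictions with parameters
$$p_\ell=\frac1{CD_{\ell-1}}\quad(1\le\ell<L),\qquad p_L=\frac{t}{CaD_{L-1}}.$$
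The product of these parameters is $p$, with $C_1=C^LH^{L-1}$.

**Input positions.** After restriction $\ell\le L-1$, we maintain the following invariant.

> There is a tree $\Gamma_\ell$ of depth at most $\ell a$ on the live variables such that, at each leaf, every $Y_i^\ell$ has a decision tree of depth at most $D_\ell$.

For $\ell=0$ this is property 1. Assume it for $\ell-1$, and fix a leaf of $\Gamma_{\ell-1}$.

For each position $i$ and each head in layer $\ell$, form a list. It has one term for every $j\le i$ and every consistent pair of a path in the tree of $Y_i^{\ell-1}$ and a path in the tree of $Y_j^{\ell-1}$. The term is the union of the two paths, and it determines the score of $j$ at $i$. Sort the terms by decreasing score, breaking ties by decreasing $j$.

Every input satisfies exactly one term for each $j$. So the value of the list identifies the selected position $j$, together with $Y_i^{\ell-1}$ and $Y_j^{\ell-1}$. By property 3, the values of the $H$ lists at position $i$ determine $Y_i^\ell$.

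There are $NH\le H2^sa$ lists, each of width $2D_{\ell-1}$. Restriction $\ell$ acts as a $p_\ell$-restriction on the variables unassigned at this leaf. For $C$ large, the conclusion of Lemma A.3 fails with probability at most $(2Lr^L)^{-a}$. There are at most $r^{La}$ leaves, so it holds at all of them except with probability $(2L)^{-a}$.

In that event, restrict $\Gamma_{\ell-1}$ and attach the tree from Lemma A.3 to each surviving leaf. At each new leaf, $Y_i^\ell$ is determined by $H$ trees of depth less than $s$. This establishes the invariant for $\ell$.

**Generated positions.** Suppose the invariant holds for $L-1$. We compute the transcript by evaluating lists of width $D_{L-1}$ adaptively.

First follow $\Gamma_{L-1}$, treating each query as a list of width one. Next find $Y_N^{L-1}$, using the list of paths in its tree. Then evaluate layer $L$ at position $N$, and all layers at each generated position, in order.

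When we evaluate a head, its query activation is known. So are the previous-layer activations of all generated positions visible to it. Form a list with one term for each path in the tree of each $Y_j^{L-1}$, $j\le N$, and one empty term for each visible generated position. Sort by score and position as before. The value of this list gives the selected activation. Top-layer activations are never used as keys or values, so nothing else is needed.

In total we evaluate $m\le La+1+HLT\le3HLa$ lists. Since $t\le a$, Lemma A.2 shows that, for $C$ large, the last restriction leaves depth at least $t$ with probability at most $(2L)^{-t}$.

The total failure probability is at most $L(2L)^{-t}\le2^{-t}$. ∎

### A.4 Proof of the Lower Bound (Proposition 4.1)

**Lemma A.4.** For each $r\ge2$ there is a constant $C_2$ with the following property. Let $t\ge1$ and $n\ge C_2t$. For $u\in\mathbb Z_r$, let $P_u:\mathbb Z_r^n\to\mathbb R$ be a sum of functions that each depend on at most $t$ coordinates. Then $\arg\max_uP_u(z)$, with ties broken by a fixed order, differs from $y(z)=\sum_iz_i$ on at least a fraction
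$$\frac3{4r}\,2^{-C_2t^2/n}$$
of the inputs.

*Proof.* By adding small constants to the $P_u$, we may assume that there are no ties. Let $\mathcal E$ be the set of errors. For $\alpha\in\mathbb Z_r^n$, let $\#_j(\alpha)$ be the number of coordinates equal to $j$. Define
$$B=\{\alpha:\#_0(\alpha)>\#_j(\alpha)+t\text{ for all }j\ne0\}.$$

*Step 1: $|\mathcal E|\ge|B|$.* Let $\omega$ be a primitive $r$-th root of unity, and set
$$\Phi(z)=P_{y(z)}(z)-\frac1r\sum_uP_u(z)=\frac1r\sum_u\sum_{j\ne0}P_u(z)\,\omega^{j(y(z)-u)}.$$
This function is strictly positive outside $\mathcal E$. Each of its Fourier frequencies has the form $j\mathbf 1+v$, where $j\ne0$ and $v$ has at most $t$ nonzero coordinates.

No difference $\alpha-\alpha'$ of elements of $B$ has this form. Otherwise we would have both
$$\#_0(\alpha')\le\#_j(\alpha)+t<\#_0(\alpha)\quad\text{and}\quad\#_0(\alpha)\le\#_{-j}(\alpha')+t<\#_0(\alpha').$$
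Therefore $\mathbb E[|q|^2\Phi]=0$ for every $q$ with Fourier support in $B$.

These functions $q$ form a space of dimension $|B|$. If $|\mathcal E|<|B|$, some nonzero $q$ in this space vanishes on $\mathcal E$. Then $\mathbb E[|q|^2\Phi]>0$, a contradiction.

*Step 2: the density of $B$.* By the Berry–Esseen theorem, two given counts of a uniform $\alpha$ lie within $t$ of each other with probability $O_r(t/\sqrt n)$. By symmetry among the symbols, $|B|/r^n\ge(1-O_r(t/\sqrt n))/r$. This is at least $3/(4r)$ when $t^2/n\le c_0$, for some $c_0=c_0(r)>0$.

Now suppose $t^2/n>c_0$. Put $\delta=(t+2\sqrt{rn})/n$, which is at most $1/2$ when $C_2$ is large. Let $\nu$ give probability $1/r+\delta$ to $0$ and $1/r-\delta/(r-1)$ to each other symbol. Under $\nu^n$, each $\#_0-\#_j$ has mean at least $\delta n$ and variance at most $n$. Chebyshev's inequality and a union bound give $\nu^n(B)\ge1/2$. By Cauchy–Schwarz,
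$$\frac14\le\frac{|B|}{r^n}\Big(r\sum_j\nu(j)^2\Big)^n\le\frac{|B|}{r^n}(1+2r\delta^2)^n.$$
Hence $|B|/r^n\ge\frac14\exp(-4rt^2/n-16r^2)$. Since $t^2/n>c_0$, this is at least $2^{-C_2t^2/n}$ for $C_2$ large. ∎

*Proof of Proposition 4.1.*

**Reduction to $\mathbb Z_r$.** Choose $\gamma\in G$ of order $r$. Let $z\in\mathbb Z_r^N$ and $h_1,\dots,h_N\in G$ be independent and uniform. Put $h_0=1$ and $x_i=h_{i-1}^{-1}\gamma^{z_i}h_i$. For each $z$, the map $h\mapsto x$ is a bijection, so $x$ is uniform. Its product is $\gamma^{y(z)}h_N$.

Fix $h$ so that the conditional error is at most $\varepsilon$. Each $x_i$ is now a function of $i$ and $z_i$, so the agents satisfy properties 1–4 on input $z$. Discard all candidates other than the $r$ elements $\gamma^uh_N$. This cannot increase the error. We may therefore assume $G=\mathbb Z_r$.

**Parameters.** Set
$$a=\big\lceil\max\{T,\sqrt{\lambda M}\}\big\rceil,\qquad s=\lceil2\log R\rceil,\qquad t=\lfloor c_2K\rfloor.$$
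The constant $c_2\le1$ is chosen below, and $R_0$ is chosen last. We have
$$K/\lambda\ge R/(\log R)^{L-1}\qquad\text{and}\qquad N\ge\lambda R^2\ge R^2.$$
For $R_0$ large, it follows that $1\le t\le K\le a$ and $s\le\sqrt M\le a$. Also $N/a\le R(\log R)^{(L-1)/2}\le2^s$. So Proposition 4.4 applies.

Since $s\le3\log R$ and $K\le2\lambda M/a$, its parameter $p$ satisfies
$$pN\ge c_1tK/\lambda$$
for a constant $c_1>0$ depending only on $r,L,H$.

**Restricting the vote.** Suppose $w\le2^{t-3}$. With probability at least $7/8$, all $w$ transcripts have decision-tree depth less than $t$ under $\rho$. By Chebyshev's inequality, for $R_0$ large, the number $n$ of live variables is at least $pN/2$ with probability at least $7/8$. Both events hold with probability at least $3/4$.

When they do, every total score is a sum of functions of fewer than $t$ live variables. The correct answer is the sum of the live variables plus a constant. Also $n/t\ge c_1K/(2\lambda)\ge C_2$ for $R_0$ large, and
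$$C_2t^2/n\le\kappa\lambda,\qquad\text{where }\kappa=2C_2c_2/c_1.$$
Apply Lemma A.4 and average over $\rho$. This gives
$$2^{-\lambda}\ge\frac34\cdot\frac3{4r}\,2^{-\kappa\lambda},\qquad\text{that is,}\qquad(1-\kappa)\lambda\le\log(16r/9).$$
But $\lambda\ge\log(2r)>\log(16r/9)$, so a sufficiently small $c_2$ gives a contradiction. Thus $\log w>t-3\ge c_2K/2$ for $R_0$ large. ∎

### A.5 Proof of the Upper Bound (Proposition 4.2)

Let $b=\lfloor\frac12\log R\rfloor$ and $\beta=b^{L-1}$. Take $R_0$ large enough that $b\ge2$, $3\beta^2\le\sqrt R$ and $R/\beta\ge19$. Recall that $N\ge R^2$.

Call the last $\lceil N/\beta\rceil$ positions the *tail*. Cut the earlier positions into *full blocks* of $\beta$ bits, with fewer than $\beta$ positions left over. Every leftover or tail position forms a singleton block. The number $m$ of blocks satisfies
$$N/\beta\le m\le\min\{N,3N/\beta\},$$
so $m=\Theta(M)$. When $L=1$, the tail is the whole input and there are no full blocks.

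**Lemma A.5 (Block tests).** Let $\mathcal B$ be a set of at most $3N/R$ blocks, and prescribe $\mathcal B_i\subseteq\mathcal B$ for each position $N\le i<N+T$. There is an $L$-layer, three-head UHAT in which each such position $i$ determines whether some block in $\mathcal B_i$ has even parity. It can emit any prescribed function of this result, of $i$, and of its own token.

*Proof.* The *state* of a position consists of its index, its token and at most one stored bit. We first show that a layer can preserve all states and answer, at each position $i$, one question of the form "does some position $j\le i$ have its state in the set $F_i$?" In layer 1, we need this only for questions about input bits.

Use one-hot token and position embeddings. One head attends to its own position. In layer 1, the other two heads, indexed by $v\in\{0,1\}$, use the bilinear scores
$$\mathbf 1[(j,v)\in F_i]+\mathbf 1[\text{token}_j=v].$$
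A witness exists exactly when one of them selects a position of score $2$, which the MLP can check from the returned embeddings.

A ReLU MLP can realize any map on a finite set, so it can output a one-hot code of the whole state. From layer 2 onward, every function of two states is then a bilinear score, and one head answers the question.

For each full block in $\mathcal B$, build a $b$-ary tree of height $L-1$ on its bits. For each internal node $o$ and each $\eta\in\{0,1\}^b$, let the *gate* $g_{o,\eta}$ equal $1$ exactly when the children of $o$ have subtree parities $\eta$. These gates satisfy two rules.

- At height 1, $g_{o,\eta}=0$ exactly when some child bit disagrees with $\eta$.
- At greater heights, $g_{o,\eta}=0$ exactly when $g_{o_k,\eta'}=1$ for some child $o_k$ and some $\eta'$ whose parity differs from $\eta_k$.

There are at most $(3N/R)\beta2^b\le N/\beta$ gates. Assign them to distinct tail positions in order of height, so that each gate comes after everything it reads. Layer $\ell$ computes and stores each gate of height $\ell$ with one question.

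A full block is even exactly when its root has a gate equal to $1$ for some even $\eta$. A singleton block is even exactly when its token is $0$. The required test is therefore one question in layer $L$. ∎

**Lemma A.6.** Let $1\le d\le n$. There is a polynomial $P(z)=\sum_{|S|\le d}c_S\prod_{i\in S}z_i$ with integer coefficients and $\sum_S|c_S|\le(4en/d)^d$ such that, for uniform $z\in\{0,1\}^n$,
$$\Pr\big[P(z)\ne(-1)^{|z|}\big]\le2e^{-d^2/(2n)}.$$

*Proof.* Put $u=\lfloor(n-d)/2\rfloor$ and
$$P(z)=(-1)^u\sum_{j=0}^d(-2)^j\binom{|z|-u}{j}.$$
By the binomial theorem, $P(z)=(-1)^{|z|}$ whenever $u\le|z|\le u+d$. Every other value of $|z|$ is more than $d/2$ away from $n/2$. Hoeffding's inequality gives the error bound.

By Vandermonde's identity,
$$\binom{|z|-u}{j}=\sum_{k=0}^j\binom{-u}{j-k}\sum_{|S|=k}\prod_{i\in S}z_i.$$
The coefficients are integers. Since $u+d\le n$, we have $\big|\binom{-u}{j-k}\big|\le\binom n{j-k}$. Hence
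$$\sum_S|c_S|\le\sum_{j=0}^d2^j\binom{2n}j\le(4en/d)^d.\qquad∎$$

*Proof of Proposition 4.2.*

**Parameters.** Set
$$n=\min\big\{m,\lceil36\lambda m^2/T^2\rceil\big\},\qquad d=\lceil2\sqrt{\lambda n}\rceil\le3\sqrt{\lambda n}.$$
Let $Q=\min\{\sqrt{m/\lambda},m/T\}$. Then $R/\beta\le Q\le R$, $\lambda Q=\Theta(K)$, and $\lambda Q^2\le n\le37\lambda Q^2$. It follows that
$$d\le19\lambda Q=O(K),\qquad d\le n,\qquad n/d\le4R.$$
Divide the $m$ blocks into $n$ nonempty groups of at most $2m/n$ blocks each. Let $z_i$ be the parity of group $i$. Then $z$ is uniform, and $|z|$ has the parity of the input.

**Evaluating a monomial.** For $|S|\le d$, an $(L,3,T)$-agent can determine $z_S=\prod_{i\in S}z_i$ and answer with any function of it. The empty monomial is constant. For other monomials there are two cases.

- If $n=m$, each group is one block. The monomial involves at most $3\sqrt{\lambda N}\le3N/R$ blocks. One test from Lemma A.5 evaluates it, so one token suffices.
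- If $n<m$, the monomial involves at most $d\cdot2m/n\le6m\sqrt{\lambda/n}\le T\le N/R$ blocks. The agent tests one block per token, group by group. Each token stores the running parity of the current group and whether all completed groups were odd. The final step emits the answer instead.

**The vote.** Take $P$ from Lemma A.6, and use $2|c_S|$ agents for each monomial $S$. If $z_S=1$, they all answer $0$ when $c_S>0$ and all answer $1$ when $c_S<0$. If $z_S=0$, half answer $0$ and half answer $1$.

The number of votes for $0$ minus the number for $1$ is then $2P(z)$. The error is at most $2e^{-d^2/(2n)}\le2e^{-2\lambda}\le2^{-\lambda}$. The number of agents is at most $2(16eR)^d$, so $\log w=O(K\log R)$. ∎

For the exact system in Corollary 4.3, apply the same vote to $\prod_{i=1}^N(1-2x_i)$. The absolute values of its coefficients sum to $3^N$. Each monomial is evaluated by a single first-layer question, so $2\cdot3^N$ one-token agents suffice.
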